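\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\valP}{\operatorname{val}(\mathrm{P})}
\newcommand{\valD}{\operatorname{val}(\mathrm{D})}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{When feasibility suffices in constrained optimal transport, with
applications to two-sided matching markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yokote proved that, when a continuum of agents is assigned to finitely many
alternatives under linear constraints on their aggregate use, primal
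feasibility alone yields strong duality and dual attainment. We determine how
far this extends when both sides of the market may be continua, the constraints
may depend on the matched types, and the data are merely bounded and Borel.
Feasibility yields strong duality and multipliers bounded independently of the
population if and only if every linear combination of the constraint functions
has a positive \emph{cycle gap}, a quantity defined through finite rematchings.
For one constraint, the best bound is exactly the reciprocal of the gap. For a
fixed population and continuous data on compact spaces, we give a second
necessary and sufficient condition, in terms of open contact sets. As
applications, we characterize by forbidden patterns the quotas that can always
be priced, and show that quotas on nested regions are among them, even with
uncountably many regions.
\end{abstract}

\section{Introduction}

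In a matching market with transferable utility, a solution of the
Monge--Kantorovich dual problem lists the equilibrium payoffs. If the market is
subject to aggregate constraints, it also lists the taxes and subsidies that
enforce them. Such a solution is usually obtained from an interiority
condition of Slater type. This condition fails in ordinary situations, for
instance when some matches are prohibited or a quota is set at the highest
achievable level.

\citet{Yokote} showed that interiority is unnecessary in one important model.
There, a compact space of types is matched to a finite set of alternatives,
surplus is continuous, and the constraints involve only the total mass assigned
to each alternative. The statement becomes false for general linear constraints
on a transport plan. This paper identifies the constraints for which it is true.

We consider two Polish spaces of types, with a finite set of alternatives
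available to each matched pair. Linear constraints are imposed on the average
of a bounded Borel vector $g$ that may depend on both types and on the
alternative. For a scalar function $c$, take a finite set of matches whose total
value of $c$ can be raised by a cyclic exchange of partners, and record the best
gain per participating match. The \emph{cycle gap} $\eta(c)$ is the infimum of
these gains. Its definition involves neither the type distributions nor the
surplus.

Our main theorem states that feasibility alone gives strong duality and dual
attainment, with multipliers bounded uniformly over all type distributions and
right-hand sides, if and only if $\eta(\theta\cdot g)>0$ for every vector
$\theta$. For a single constraint and a surplus with values in $[0,1]$, the
best bound is $1/\eta(c)$. Yokote's theorem is the case in which one side has a
single type and $g$ records the alternative, so that only cycles of length one
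matter. A second theorem drops the uniformity. It fixes the distributions,
assumes compactness and continuity, and again gives a necessary and sufficient
condition for feasibility to imply dual attainment.

Yokote's proof applies the error bound of \citet{Hoffman} to the simplex of
distributions over alternatives. With type-dependent constraints no such
polytope is given in advance. We prove an error bound directly in the space of
measures, one direction $\theta$ at a time. These scalar bounds need not be
uniform in $\theta$. We combine them by showing that every sufficiently large
multiplier vector can be replaced by one of half the size without raising the
dual objective.

We give two applications. The first is a floor on the mass of matches in a
Borel relation $E$. Its worst-case price equals, to within one unit, the size of
the largest ``staircase'' in $E$. The second concerns systems of quotas built
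from finitely many labels on pairs and finitely many groups on each side. We
show that there are exactly two obstructions to bounded prices. Neither occurs
when the label records how close two partners are in a hierarchy of regions of
fixed depth.

\subsection*{Related literature}

\citet{Zaev} proves equality of primal and dual values for transport with
linear constraints and continuous data. Dual attainment is obtained by
\citet{BK} for semi-discrete transport with storage fees, and by \citet{CMS} for
conditional moment constraints under a qualification condition.

Apart from \citet{Yokote}, the closest work is that of \citet{MT}. For two
marginals and finitely many bounded continuous constraints, they prove
attainment under an interiority condition. That result permits unbounded costs
and is complementary to ours. On the boundary they treat one nonnegative
constraint and \emph{assume} a linear error bound. In total variation, a bound
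with constant $\kappa$ gives them a multiplier equal to $\kappa/2$ times the
oscillation of the cost. We determine when this error bound holds uniformly in
the marginals, find the best multiplier bound, and treat any finite number of
Borel constraints. The proof of Theorem~\ref{thm:fixed} also shows that, on
compact spaces, their total-variation hypothesis is necessary for attainment
with all continuous costs.

Several ideas in our proofs are borrowed. The scalar error bound is a weak sharp
optimum in the sense of \citet{BF}. Its stability under perturbations is familiar
from linear programming \citep{MM}, and the use of Ekeland's principle to derive
error bounds goes back to \citet{Ioffe}. Mean cycle gains measure suboptimality
in network flows \citep{GT}. The rerouting of a measure along cycles is taken
from \citet{BGMS}, and the passage from an exact penalty to multipliers by a
minimax theorem follows \citet{Yokote}. The patterns of
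Section~\ref{sec:labels} are relatives of the half-graphs and flipped paths in
the work of \citet{OPS} and \citet{Mahlmann} on graphs of bounded shrub-depth.

Section~\ref{sec:main} states the two duality theorems, and
Section~\ref{sec:app} applies them. Section~\ref{sec:conclude} discusses their
limits. Their proofs are in Section~\ref{sec:proof}.

\section{Monge--Kantorovich duality under feasibility alone}\label{sec:main}

Let $T$ and $Y$ be nonempty Polish spaces of types, and let $X$ be a nonempty
finite set of alternatives. A \textbf{match} is a point $\omega=(t,y,x)$ of
$\Omega:=T\times Y\times X$. A \textbf{population} is a pair $(\tau,\nu)$ of
Borel probability measures on $T$ and $Y$. A \textbf{matching} is a Borel
probability measure on $\Omega$ with marginals $\tau$ and $\nu$, and $\Pi$
denotes the set of matchings. We write $\pi(f):=\int f\,d\pi$. The set $\Pi$ is
convex, and it is complete for the total-variation norm
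$\|\sigma\|:=\sup_{|f|\le1}\sigma(f)$.

A \textbf{surplus} is a bounded Borel function $\Phi:\Omega\to\R$, and a
\textbf{statistic} is a bounded Borel map $g:\Omega\to\R^d$. Let $A,B$ be
matrices with $d$ columns, possibly with no rows, and let $a,b$ be vectors of the
corresponding sizes. The primal and dual problems are
\begin{align*}
\mathrm{(P)}\quad&\sup_{\pi\in\Pi}\ \pi(\Phi)
\quad\text{subject to}\quad A\pi(g)\le a,\quad B\pi(g)=b;\\[1ex]
\mathrm{(D)}\quad&\inf_{u,\,v,\,p\ge0,\,q}\ \tau(u)+\nu(v)+a\cdot p+b\cdot q\\
&\text{subject to}\quad
u(t)+v(y)+p\cdot Ag(\omega)+q\cdot Bg(\omega)\ge\Phi(\omega)
\quad\text{for all }\omega\in\Omega.
\end{align*}
Here $u$ and $v$ are bounded Borel functions, and $\sup\emptyset=-\infty$. Matches
can be prohibited by including their indicator in $g$ and giving it a quota of
zero.

For a bounded Borel function $c:\Omega\to\R$, put
$\hat c(t,y):=\max_{x}c(t,y,x)$. A \textbf{cycle} of length $n\ge1$ is a sequence
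of distinct matches $\omega_i=(t_i,y_i,x_i)$, indexed modulo $n$. Its
\textbf{gain} is
\[
\sum_{i=1}^n\bigl[\hat c(t_i,y_{i+1})-c(\omega_i)\bigr].
\]
A cycle of length one changes only the alternative, and its gain is nonnegative.

\begin{definition}
For a nonempty finite set $S\subseteq\Omega$, let $\mu_c(S)\ge0$ be the largest
ratio of gain to length among the cycles in $S$. The \textbf{cycle gap} of $c$ is
\[
\eta(c):=\inf\{\mu_c(S):\ \mu_c(S)>0\}\in[0,\infty],
\qquad\inf\emptyset:=\infty.
\]
\end{definition}

We compare this with the worst-case price of the single constraint
$\pi(c)\ge r$. Let $C^*(c)$ be the infimum of the numbers $C\ge0$ such that, for
every population, every surplus with $0\le\Phi\le1$, and every feasible level
$r$, the two values agree and (D) has a solution with $p\le C$.

\begin{theorem}\label{thm:main}
For a statistic $g$, the following statements are equivalent.
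\begin{enumerate}
\item[\textup{(a)}] $\eta(\theta\cdot g)>0$ for every $\theta\in\R^d$.
\item[\textup{(b)}] For all $A,B$ there is $C<\infty$ with the following
property. For every population, every surplus $\Phi$, and all $a,b$ such that
\textup{(P)} is feasible or $\valD>-\infty$, we have $\valP=\valD\in\R$, and
\textup{(D)} has a solution with
\[
\|p\|_1+\|q\|_1\le C\|\Phi\|_\infty .
\]
\item[\textup{(c)}] Statement \textup{(b)} holds when restricted to finitely
supported populations and to systems consisting of one inequality.
\end{enumerate}
In \textup{(b)}, problem \textup{(P)} has a solution if $g$ and $\Phi$ are
continuous. If in addition $T$ and $Y$ are compact, then $u$ and $v$ can be
chosen continuous. Finally, every bounded Borel $c:\Omega\to\R$ satisfies
\[
C^*(c)=1/\eta(c)\in[0,\infty].
\]
\end{theorem}

The next theorem concerns a single population. Its first statement asks only for
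the existence of multipliers, with no bound on them.

\begin{theorem}\label{thm:fixed}
Let $T$ and $Y$ be compact, let $g$ be continuous, and fix a population in which
$\tau$ and $\nu$ have full support. The following statements are equivalent.
\begin{enumerate}
\item[\textup{(a)}] For every continuous $\Phi$ and all $A,B,a,b$ such that
\textup{(P)} is feasible, $\valP=\valD$ and \textup{(D)} has a solution.
\item[\textup{(b)}] For every $\theta\in\R^d$ there are continuous $u,v$ with
$u(t)+v(y)\ge\theta\cdot g(\omega)$ on $\Omega$ whose contact set
$\{\omega:u(t)+v(y)=\theta\cdot g(\omega)\}$ is open and has full measure under
some matching.
\item[\textup{(c)}] Theorem~\ref{thm:main}\textup{(b)} holds when restricted to
this population.
\end{enumerate}
\end{theorem}

Both theorems are proved in Section~\ref{sec:proof}. Full support in
Theorem~\ref{thm:fixed} can always be arranged by shrinking $T$ and $Y$. If $T$
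and $Y$ are connected and $|X|=1$, an open contact set must be all of $\Omega$, so
(b) says that $g(t,y)=g_1(t)+g_2(y)$. In that setting no continuous statistic
whose average depends on the matching satisfies (a). Many discontinuous statistics
satisfy Theorem~\ref{thm:main}(a), however, and this is why we work with Borel
data.

The cycle gap is usually bounded as follows. Call a cycle \textbf{minimal} if it
has positive gain and no shorter cycle formed from its matches has positive gain.
Every $S$ with $\mu_c(S)>0$ contains a minimal cycle.

\begin{lemma}\label{lem:min}
\begin{enumerate}
\item[\textup{(i)}] In a minimal cycle, all indices $i\ne j$ satisfy
\begin{equation}\label{eq:split}
\hat c(t_i,y_{j+1})+\hat c(t_j,y_{i+1})<\hat c(t_i,y_{i+1})+\hat c(t_j,y_{j+1}).
\end{equation}
In particular, the functions $\hat c(t_i,\cdot)$ are pairwise distinct, and so are
the functions $\hat c(\cdot,y_i)$.
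\item[\textup{(ii)}] If $c$ takes values in a finite set $Q$ and all minimal cycles
have length at most $N$, then $\eta(c)$ is at least a positive number that depends
only on $Q$ and $N$.
\end{enumerate}
\end{lemma}

\begin{proof}
If \eqref{eq:split} failed, the gains of the shorter cycles
$(\omega_{i+1},\dots,\omega_j)$ and $(\omega_{j+1},\dots,\omega_i)$ would add up
to at least the original gain, so one of them would be positive. This proves (i).
For (ii), the ratio of gain to length of a minimal cycle lies in a finite set of
positive numbers determined by $Q$ and $N$.
\end{proof}

\begin{corollary}\label{cor:finite}
Suppose that $g$ takes finitely many values and that only finitely many distinct
functions occur among the $g(\cdot,y,\cdot)$, $y\in Y$. Then the statements of
Theorem~\ref{thm:main} hold.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:min}(i) bounds the length of the minimal cycles of $\theta\cdot g$,
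and Lemma~\ref{lem:min}(ii) gives (a).
\end{proof}

Theorem~1 of \citet{Yokote} follows by taking $Y$ to be a singleton, $T$ compact,
$\Phi$ continuous, and $g(t,y,x)$ the $x$-th unit vector of $\R^X$. The constant
$v$ is then absorbed into $u$.

\section{Applications}\label{sec:app}

A dual solution levies the tax $p\cdot Ag(\omega)+q\cdot Bg(\omega)$ on the match
$\omega$. When the two values agree, the dual constraint binds almost everywhere
under any optimal matching. That matching is then stable after tax, with payoffs
$u$ and $v$. We now ask which quotas can always be supported in this way.

\subsection{A floor on one class of matches}

Let $E\subseteq T\times Y$ be Borel, and regard $\1_E$ as a function on $\Omega$.
A \textbf{staircase} of size $n$ in $E$ consists of types $t_1,\dots,t_n$ and
$y_1,\dots,y_n$ such that
\[
(t_i,y_j)\in E\ \text{ if }j\in\{i,i+1\},\qquad (t_i,y_j)\notin E\ \text{ if }j<i.
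\]
These conditions force the $t_i$ to be distinct, and likewise the $y_i$. Let
$s(E)$ be the supremum of the sizes of staircases, with $s(\emptyset)=0$.

\begin{proposition}\label{prop:stair}
We have $C^*(\1_E)\le s(E)+1$. If $s(E)\ge2$, then also $C^*(\1_E)\ge s(E)$.
\end{proposition}

\begin{proof}
Put $c=\1_E$. By Theorem~\ref{thm:main}, it suffices to estimate $1/\eta(c)$.

Given a staircase of size $n\ge2$, fix $x\in X$ and let $S$ consist of the matches
$(t_i,y_{i+1},x)$, indexed modulo $n$. Exactly $n-1$ of these pairs lie in $E$. The
only way to pair all the types within $E$ is to pair $t_i$ with $y_i$, which
changes every match. Hence $\mu_c(S)=1/n$ and $1/\eta(c)\ge n$.

For the upper bound, take a minimal cycle. Its types on each side are distinct.
Its pairs that lie in $E$ form a partial pairing $M$ in the bipartite graph that
$E$ induces on these types, and $M$ is not of maximum size because the gain is
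positive. So $M$ has an augmenting path \citep{Berge}. Write a shortest one as
$y'_1,t'_1,\dots,y'_n,t'_n$, where $(t'_i,y'_{i+1})\in M$ for $i<n$ and the two
ends are not covered by $M$. A pair $(t'_i,y'_j)\in E$ with $j<i$ would shorten the
path. The path is therefore a staircase, and $n\le s(E)$.

Its vertices belong to at most $n+1$ matches of the cycle, exactly $n-1$ of which
lie in $E$. Pair $t'_i$ with $y'_i$, and pair the two remaining types of these
matches if there are any. This permutation raises the number of pairs in $E$, so
one of its cycles has gain at least $1$ and length at most $n+1$. Thus
$\eta(c)\ge1/(s(E)+1)$.
\end{proof}

For example, a Borel equivalence relation on $T=Y$ has $s(E)=1$. A floor on
matches between equivalent types therefore never needs a subsidy above $2$ when
$0\le\Phi\le1$. (The problem of maximizing the mass of such matches is studied by
\citealp{Jaffe}.)

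By contrast, $E=\{t\le y\}\subseteq[0,1]^2$ has $s(E)=\infty$. Take uniform
distributions, the floor $\pi(\1_E)\ge1$, and $\Phi=\1_{\{t<y\}}$. Feasible
matchings have $t=y$ almost surely, so $\valP=0$. Integrating the dual constraint
against $y=t+\varepsilon \pmod 1$ and letting $\varepsilon\downarrow0$ gives
$\valD=1$. This is Example~4.1 of \citet{BS}, written as a quota.

\subsection{Quotas on labels and groups}\label{sec:labels}

Let $\ell:T\times Y\to\Lambda$ be a Borel map into a finite set of labels. A
regulator divides each side into $K$ groups by Borel maps $\alpha:T\to[K]$ and
$\beta:Y\to[K]$, where $[K]:=\{1,\dots,K\}$. Quotas are then placed on functions
of the form
\begin{equation}\label{eq:quota}
c(t,y,x)=\varphi\bigl(\alpha(t),\beta(y),\ell(t,y),x\bigr).
\end{equation}
We view pairs $(t,y)$ as edges of the complete bipartite graph with sides $T$ and
$Y$. Paths have distinct vertices.

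\begin{definition}
A \textbf{ladder} of size $n$ consists of types $t_1,\dots,t_n$, $y_1,\dots,y_n$
and a label $\lambda$ such that $\ell(t_i,y_j)=\lambda$ if and only if $i\le j$.
A set of edges is \textbf{separated} if its edges share a label $\lambda$ and
$\ell(t,y')\ne\lambda$ whenever $(t,y)$ and $(t',y')$ are distinct edges of the
set. An \textbf{$m$-chain} is a path whose edges can be partitioned into at most
$m$ separated sets.
\end{definition}

\begin{theorem}\label{thm:labels}
The following statements are equivalent.
\begin{enumerate}
\item[\textup{(a)}] For every $K$ and every
$\varphi:[K]^2\times\Lambda\times X\to\R$, the functions \eqref{eq:quota} satisfy
$\sup_{\alpha,\beta}C^*(c)<\infty$.
\item[\textup{(b)}] Ladders have bounded size and, for each $m$, the $m$-chains
have bounded length.
\end{enumerate}
In that case, the statements of Theorem~\ref{thm:main} hold for every statistic
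that is a function of $(\alpha(t),\beta(y),\ell(t,y),x)$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, (a) says that $\inf_{\alpha,\beta}\eta(c)>0$ for all
$K$ and $\varphi$, and this implies the last assertion.

\emph{(a) implies (b).} A ladder is a staircase in one of the finitely many
relations $\{\ell=\lambda\}$. Ladders are therefore bounded, by
Proposition~\ref{prop:stair}.

Next take an $m$-chain, and let $\lambda_j$ be the label of its $j$-th separated
set. Let the group of a type be the set of pairs $(j,\lambda_j)$ such that the
type lies on an edge of the $j$-th set. Types off the chain get the empty set.
This uses $K=2^{m|\Lambda|}$ groups. Put $\varphi(\alpha,\beta,\lambda,x)=1$ if
$(j,\lambda)\in\alpha\cap\beta$ for some $j$, and $\varphi=0$ otherwise. This
function depends only on $m$. By separation, two vertices of the chain on opposite
sides have $c=1$ exactly when they form an edge of the chain. A chain with at
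least $2n$ edges thus contains a staircase $y_1,t_1,\dots,y_n,t_n$ in $\{c=1\}$,
and Proposition~\ref{prop:stair} bounds $n$.

\emph{(b) implies (a).} Let $h$ bound the size of ladders, and let $N_m$ bound the
number of edges of $m$-chains. By Lemma~\ref{lem:min}(ii), it suffices to bound the
length $n$ of a minimal cycle independently of $\alpha,\beta$. Assume $n\ge2$.
Minimality then gives $c(\omega_i)=\hat c(t_i,y_i)$ for all $i$.

Consider the path $y_1,t_1,y_2,\dots,t_{n-1},y_n$. For each $i\le n-1$ it has an
\emph{old} edge $(t_i,y_i)$ and a \emph{new} edge $(t_i,y_{i+1})$. The \emph{kind}
of an edge records whether it is old or new, the parity of $i$, its label, and the
groups of its ends. There are at most $4K^2|\Lambda|$ kinds, and edges of the same
kind have no common vertex.

Let $(t,y)$ and $(t',y')$ be distinct edges of the same kind, with label $\lambda$.
We claim that at most one of $(t,y')$ and $(t',y)$ has label $\lambda$. Otherwise
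$\hat c$ takes the same value at all four pairs. For new edges this contradicts
\eqref{eq:split}. For old edges with indices $i<j$, we have $2\le j-i\le n-2$, so
the cycles $(\omega_i,\dots,\omega_j)$ and
$(\omega_j,\dots,\omega_n,\omega_1,\dots,\omega_i)$ are both shorter than $n$. The
sum of their gains is the original gain plus
\[
\hat c(t_j,y_i)+\hat c(t_i,y_j)-c(\omega_i)-c(\omega_j)=0 .
\]
This contradicts minimality and proves the claim.

Fix a kind with label $\lambda$. Form a directed graph $\Gamma$ whose vertices are
the edges of this kind, with an arc from $(t,y)$ to a different edge $(t',y')$ when
$\ell(t,y')=\lambda$. By the claim, two vertices are joined by at most one arc. The
underlying undirected graph has two properties.

First, it has no clique of size $2^h$. Such a clique is a tournament, so it contains
a transitive tournament on $h+1$ vertices, which is a ladder of size $h+1$.

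Second, it has no induced path on $k:=N_3+2$ vertices. Suppose $f_1,\dots,f_k$ were
one. Among the ends of the $f_j$, the pairs with label $\lambda$ would be the $f_j$
themselves and exactly one pair joining $f_j$ to $f_{j+1}$ for each $j<k$. These
pairs form a tree that contains a path with at least $k-1$ edges. No other pair of
vertices of that path has label $\lambda$. Grouping its edges by position modulo
$3$ shows that it is a $3$-chain, contrary to the choice of $N_3$.

\citet{Gyarfas} proved that the chromatic number of a finite graph with no induced
$k$-vertex path is bounded by a function of $k$ and its clique number. Hence the
vertices of $\Gamma$ can be split into $\chi$ independent sets, where $\chi$ depends
only on $h$ and $N_3$. Each independent set is separated. Doing this for every kind
shows that $y_1,t_1,\dots,t_{n-1},y_n$ is an $m$-chain with
$m=4K^2|\Lambda|\chi$. Therefore $2n-2\le N_m$.
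\end{proof}

As an example, give every type an address $(r_1,\dots,r_H)$, such as region, city
and district. Each $r_j$ is a real Borel function on the disjoint union of $T$ and
$Y$, and may take uncountably many values. Let $\ell(t,y)\in\{0,\dots,H\}$ be the
length of the longest common initial segment of the two addresses.

\begin{corollary}\label{cor:nested}
For these labels and any finite Borel groupings $\alpha,\beta$, the statements of
Theorem~\ref{thm:main} hold for every statistic that is a function of
$(\alpha(t),\beta(y),\ell(t,y),x)$.
\end{corollary}

\begin{proof}
A \emph{$\lambda$-cell} is the set of types whose addresses begin with a given
segment of length $\lambda$. No $\lambda$-cell contains pairs $(t_i,y_i)$,
$i=1,2,3$, with $\ell(t_i,y_i)=\lambda$ and $\ell(t_i,y_j)\ne\lambda$ for $j<i$.
This is clear for $\lambda=H$. For $\lambda<H$, the function $r_{\lambda+1}$ would
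take equal values at $t_2$, $y_1$, $t_3$ and $y_2$, contradicting
$\ell(t_2,y_2)=\lambda$.

A ladder with label $\lambda$ lies in one $\lambda$-cell, so its size is at most $2$.
Likewise, an $m$-chain inside a $\lambda$-cell has at most $2m$ edges with label
$\lambda$. Deleting them leaves at most $2m+1$ subpaths. Each lies in a
$(\lambda+1)$-cell if $\lambda<H$, and is a single vertex if $\lambda=H$. By
induction, an $m$-chain has at most $(2m+1)^{H+1}$ vertices. Now apply
Theorem~\ref{thm:labels}.
\end{proof}

The nesting cannot be dropped. Let $T=Y=\mathbb N^2$ record a region and an
occupation, and let $E$ consist of the pairs that share at least one of the two. The
types $y_i=(i,i)$ and $t_i=(i,i+1)$ form staircases of every size, so
$C^*(\1_E)=\infty$.

\section{Concluding remarks}\label{sec:conclude}

Whether feasibility suffices, uniformly over all populations, is decided by finite
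markets with one constraint. Finiteness of one side is only one way to pass this
test. Corollary~\ref{cor:nested} gives another, in which the constraints distinguish
a continuum of types on both sides.

We note two limits of the results. First, boundedness of $\Phi$ cannot be weakened to
integrability. Let $Y$ be a singleton, $X=\{0,1\}$, $\tau$ exponential on
$[0,\infty)$, and $\Phi(t,y,x)=tx$, and prohibit the alternative $1$. Then $\valP=0$,
whereas the best dual value at the price $p$ is $\int(t-p)_+\,d\tau>0$, even if
integrable $u$ are admitted. Second, Step~1 below uses the sufficiency of cyclical
monotonicity for two marginals. We do not know whether an analogue of
Theorem~\ref{thm:main} holds with three or more continuum sides.

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:fixed}}\label{sec:proof}

Given a population, call a bounded Borel function $c$ \textbf{$\kappa$-sharp},
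where $0<\kappa<\infty$, if for every $\pi\in\Pi$ there is a maximizer $\pi^*$ of
$\sigma\mapsto\sigma(c)$ over $\Pi$ with
\[
\|\pi-\pi^*\|\le\kappa\,[\pi^*(c)-\pi(c)].
\]
The existence of a maximizer is part of this requirement. The argument has four
steps.
\begin{itemize}
\item Step 1: A positive cycle gap implies sharpness (Section~\ref{sec:s1}).
\item Step 2: Sharpness in each direction implies strong duality and dual
attainment (Section~\ref{sec:s2}).
\item Step 3: Proof of Theorem~\ref{thm:main} (Section~\ref{sec:s3}).
\item Step 4: Proof of Theorem~\ref{thm:fixed} (Section~\ref{sec:s4}).
\end{itemize}
We use the following published results. In (F1) and (F2), $f$ is a bounded Borel
function on $T\times Y$.
\begin{enumerate}
\item[(F1)] The supremum of $\int f$ over couplings of $\tau$ and $\nu$ equals the
minimum of $\tau(u)+\nu(v)$ over bounded Borel $u,v$ with $u(t)+v(y)\ge f(t,y)$
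everywhere \citep{Kellerer}.\footnote{Integrable minimizers can be made bounded. If
$0\le f\le1$, shift $u$ and $v$ by opposite constants so that both are nonnegative,
and truncate them at $1$.}
\item[(F2)] A coupling attains this supremum if it is concentrated on a Borel set in
which all finite sequences of distinct pairs satisfy
$\sum_if(t_i,y_{i+1})\le\sum_if(t_i,y_i)$, with cyclic indices
\citep[Theorem~1]{BGMS}.
\item[(F3)] Let $\pi$ be a Borel probability measure on $\Omega$. If a Borel set
$E\subseteq\Omega^n$ is null for every probability measure whose $n$ marginals all
equal $\pi$, then $E\cap S^n=\emptyset$ for some Borel $S$ with $\pi(S)=1$
(\citealp{Kellerer}; see \citealp[Proposition~2.1]{BGMS}).
\item[(F4)] Let $J$ be a bounded continuous function on a complete metric space with
metric $\varrho$. For every point $\pi$ and every $\varepsilon>0$ there is $\pi^*$
such that $J(\pi^*)\ge J(\pi)+\varepsilon\varrho(\pi,\pi^*)$ and
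$J(\sigma)<J(\pi^*)+\varepsilon\varrho(\sigma,\pi^*)$ for all $\sigma\ne\pi^*$
\citep{Ekeland}.
\item[(F5)] For a continuous function on a product of two convex subsets of normed
spaces, one of them compact, that is concave in the first variable and convex in the
second, the supremum over the first and the infimum over the second commute
\citep{Sion}.
\end{enumerate}
Given $c$, fix an order on $X$ and let $\hat x(t,y)$ be the first alternative attaining
$\hat c(t,y)$. This map is Borel. It follows that $\sup_\Pi\pi(c)$ equals the supremum
of $\int\hat c$ over couplings of $\tau$ and $\nu$.

\subsection{A positive cycle gap implies sharpness}\label{sec:s1}

\begin{claim}\label{cl:sharp}
If $\delta$ is finite and $0<\delta\le\eta(c)$, then $c$ is $(2/\delta)$-sharp for
every population.
\end{claim}

\begin{proof}
Fix $\pi\in\Pi$, and apply (F4) on $\Pi$ with $J(\sigma)=\sigma(c)$ and
$\varepsilon=\delta/2$. The resulting $\pi^*$ satisfies the required inequality. It
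remains to show that $\pi^*$ is a maximizer.

Let $E_n\subseteq\Omega^n$ be the Borel set of cycles of length $n$ with gain at least
$\delta n$. Suppose that $\zeta(E_n)>0$ for some probability measure $\zeta$ whose
marginals all equal $\pi^*$. Let $\xi$ be the restriction of $\zeta/n$ to $E_n$. Let
$\xi_i$ be its image under the coordinate $\omega_i$, and let $\xi_i'$ be its image
under $(t_i,y_{i+1},\hat x(t_i,y_{i+1}))$. Then $\sum_i\xi_i\le\pi^*$, and the measures
$\sum_i\xi_i$ and $\sum_i\xi'_i$ have the same marginals on $T$ and on $Y$. Hence
\[
\sigma:=\pi^*-\sum_i\xi_i+\sum_i\xi'_i\in\Pi .
\]
Moreover, $\sigma(c)-\pi^*(c)\ge\delta n\,\xi(E_n)>0$ and
$\|\sigma-\pi^*\|\le2n\,\xi(E_n)$. This contradicts the strict inequality in (F4).

Applying (F3) for every $n$ and intersecting, we get a Borel set $S$ with
$\pi^*(S)=1$ that contains no cycle from any $E_n$. By inner regularity we may take $S$
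to be $\sigma$-compact. Every nonempty finite $S'\subseteq S$ has
$\mu_c(S')<\delta\le\eta(c)$, and therefore $\mu_c(S')=0$. Cycles of length one give
$c=\hat c$ on $S$. Longer cycles then show that the projection of $S$ to $T\times Y$,
which is $\sigma$-compact, satisfies the hypothesis of (F2) with $f=\hat c$. So $\pi^*$
is a maximizer.
\end{proof}

\subsection{Sharpness implies strong duality and dual attainment}\label{sec:s2}

Fix a population. Write the constraints as $\pi(h)\le\bar a$, where
$h:=(Ag,Bg,-Bg)$ and $\bar a:=(a,b,-b)\in\R^m$. If there are no constraints, add the
constraint $0\le0$. For a bounded function $J:\Pi\to\R$ and $w\in\R^m_+$, put
\[
\mathcal L_J(\pi,w):=J(\pi)+w\cdot(\bar a-\pi(h)),\qquad
F_J(w):=\sup_{\pi\in\Pi}\mathcal L_J(\pi,w).
\]
We write $F$ for $F_J$ when $J(\pi)=\pi(\Phi)$. For $w=(p,q^+,q^-)$ and $q=q^+-q^-$,
apply (F1) to $\max_x(\Phi-w\cdot h)$. It shows that $F(w)$ is the minimum of the dual
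objective over $u,v$ with $(p,q)$ fixed. Hence
\begin{equation}\label{eq:reduce}
\valD=\inf_{w\ge0}F(w),
\end{equation}
and each minimizer $w$ yields a solution of (D) with $\|p\|_1+\|q\|_1\le\|w\|_1$.

Let $\Delta:=\{z\in\R^m_+:\|z\|_1=1\}$ and $M:=\sup_\omega\|h(\omega)\|_\infty$.

\begin{claim}\label{cl:dual}
Suppose that $-z\cdot h$ is $\kappa(z)$-sharp for each $z\in\Delta$. There is
$R<\infty$, depending only on $M$ and the function $\kappa$, with the following
property. If \textup{(P)} is feasible or $\valD>-\infty$, then $\valP=\valD\in\R$, and
$F$ has a minimizer on $\R^m_+$ with $\|w\|_1\le R\|\Phi\|_\infty$.
\end{claim}

\begin{proof}
Either hypothesis implies
\begin{equation}\label{eq:weakfeas}
\min_{\pi\in\Pi}z\cdot\pi(h)\le z\cdot\bar a\qquad\text{for all }z\in\Delta .
\end{equation}
Indeed, if this fails at $z$, then (P) is infeasible and $F(sz)\to-\infty$ as
$s\to\infty$.

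The function $\kappa$ need not be bounded. However, each $z\in\Delta$ has the relatively
open neighborhood
\[
U_z:=\bigl\{z'\in\Delta:\ M\kappa(z)\|z'-z\|_1<\tfrac14,\ \
z'_j>z_j/2\text{ whenever }z_j>0\bigr\}.
\]
Choose a finite set $\Delta_0\subseteq\Delta$ such that the sets $U_z$, $z\in\Delta_0$,
cover $\Delta$. Put $R:=4\max_{z\in\Delta_0}\kappa(z)$.

\emph{Halving a large multiplier.} Let $J:\Pi\to\R$ be concave and $L$-Lipschitz, with
$L>0$. Take $w\ge0$ with $s:=\|w\|_1\ge RL$. Choose $z\in\Delta_0$ with $w/s\in U_z$, and
put
\[
w':=w-\tfrac s2z=\tfrac s2z+(w-sz).
\]
Then $w'\ge0$ and $\|w'\|_1=s/2$. We show that $F_J(w')\le F_J(w)$.

Given $\pi\in\Pi$, sharpness provides a minimizer $\pi^*$ of
$\sigma\mapsto z\cdot\sigma(h)$ with $\|\pi-\pi^*\|\le\kappa(z)e$, where
$e:=z\cdot(\pi(h)-\pi^*(h))\ge0$. Therefore
\begin{align*}
\mathcal L_J(\pi,w')-\mathcal L_J(\pi^*,w')
&=J(\pi)-J(\pi^*)-\tfrac s2e-(w-sz)\cdot(\pi(h)-\pi^*(h))\\
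&\le L\kappa(z)e-\tfrac s2e+\|w-sz\|_1M\kappa(z)e\\
&\le\bigl(\tfrac s4-\tfrac s2+\tfrac s4\bigr)e=0 .
\end{align*}
By \eqref{eq:weakfeas}, we also have
$\mathcal L_J(\pi^*,w)-\mathcal L_J(\pi^*,w')=\frac s2z\cdot(\bar a-\pi^*(h))\ge0$.
Thus $\mathcal L_J(\pi,w')\le F_J(w)$ for every $\pi$, as asserted.

The function $F_J$ is Lipschitz. Repeated halving therefore shows that it attains its
infimum over $\R^m_+$ at a point with $\|w\|_1\le RL$. Let
$V(\pi):=\max_j(\pi(h_j)-\bar a_j)_+$ be the largest violation of a constraint. By (F5),
for every $\rho\ge RL$,
\begin{equation}\label{eq:penalty}
\min_{w\ge0}F_J(w)=\min_{w\ge0,\ \|w\|_1\le\rho}F_J(w)
=\sup_{\pi\in\Pi}\,[J(\pi)-\rho V(\pi)].
\end{equation}

\emph{Repairing an infeasible matching.} Fix $\pi_0\in\Pi$. Apply \eqref{eq:penalty} to
$J(\pi)=-\|\pi-\pi_0\|$ and $L=1$, once with $\rho=4R$ and once with $\rho=R$:
\[
\inf_\pi\,[\|\pi-\pi_0\|+4RV(\pi)]=\inf_\pi\,[\|\pi-\pi_0\|+RV(\pi)]\le RV(\pi_0).
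\]
So some $\pi_1\in\Pi$ satisfies $\|\pi_1-\pi_0\|+4RV(\pi_1)\le2RV(\pi_0)$; if
$V(\pi_0)=0$, take $\pi_1=\pi_0$. Iteration gives matchings $\pi_j$ with
\[
V(\pi_j)\le2^{-j}V(\pi_0),\qquad\|\pi_{j+1}-\pi_j\|\le2R\,2^{-j}V(\pi_0).
\]
Since $\Pi$ is complete, they converge to a feasible matching $\pi_\infty$, and
\begin{equation}\label{eq:errorbound}
\|\pi_\infty-\pi_0\|\le4RV(\pi_0).
\end{equation}
In particular, (P) is feasible.

\emph{Equality of the values.} If $\Phi=0$, feasibility gives $F\ge0=F(0)=\valP$, and we
are done. Otherwise take $J(\pi)=\pi(\Phi)$ and $L=\|\Phi\|_\infty$. By
\eqref{eq:errorbound}, every $\pi\in\Pi$ satisfies $\pi(\Phi)-4RL\,V(\pi)\le\valP$. The
penalty vanishes on feasible matchings. Hence the right side of \eqref{eq:penalty} with
$\rho=4RL$ equals $\valP$. The left side equals $\valD$ by \eqref{eq:reduce}, and we have
seen that it is attained with $\|w\|_1\le RL$.
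\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:s3}

\emph{(a) implies (b).} Each function $-z\cdot h$ has the form $\theta\cdot g$. By
Claim~\ref{cl:sharp}, it is $\kappa(z)$-sharp with
$\kappa(z):=2/\min\{1,\eta(-z\cdot h)\}$, whatever the population. The constant $R$ of
Claim~\ref{cl:dual} thus depends only on $g,A,B$, and (b) holds with $C=R$.

If $g$ and $\Phi$ are continuous, the feasible set is a closed subset of the weakly
compact set $\Pi$ and the objective is weakly continuous. So (P) has a solution. Suppose
also that $T$ and $Y$ are compact. Given a dual solution, let
$\Psi:=\Phi-p\cdot Ag-q\cdot Bg$ and put
\begin{equation}\label{eq:conj}
\tilde u(t):=\sup_{y,x}\,[\Psi(t,y,x)-v(y)],\qquad
\tilde v(y):=\sup_{t,x}\,[\Psi(t,y,x)-\tilde u(t)].
\end{equation}
These functions are continuous because $\Psi$ is uniformly continuous. They are dual
feasible with the same $(p,q)$, and $\tilde u\le u$, $\tilde v\le v$. Hence they are
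optimal.

\emph{(b) implies (c)} is immediate.

\emph{(c) implies (a).} Let $c$ be bounded and Borel, and let $\mu_c(S)>0$. Choose a
minimal cycle in $S$, with set of matches $S_0=\{\omega_1,\dots,\omega_n\}$. Let $\pi_0$
be uniform on $S_0$, and take its marginals as the population. Consider the surplus
$\Phi:=\1_{S_0}$ and the feasible constraint
\[
\pi(c)\ge r:=\max_{\sigma\in\Pi}\sigma(c).
\]
We claim that $r=\pi_0(c)+\mu_c(S_0)$ and that every feasible matching gives $S_0$ mass
zero.

For $n=1$ this holds because $\hat c(t_1,y_1)>c(\omega_1)$. For $n\ge2$, we have
$c=\hat c$ on $S_0$, and the types on each side are distinct by Lemma~\ref{lem:min}. By
Birkhoff's theorem, every coupling of the two marginals is a mixture of permutations. The
integral of $\hat c$ under a permutation is $\pi_0(c)$ plus $1/n$ times the total gain of
its cycles. By minimality, only cycles of length $n$ in $S_0$ can have positive gain. This
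gives the formula for $r$. It also shows that a maximizer mixes only permutations
consisting of a single cycle, and these have no fixed points. The claim follows.

Thus $\valP=0$. Suppose that a dual feasible point $(u,v,p)$ has objective value $0$.
Integrating its constraint against $\pi_0$ gives $\pi_0(\Phi)+p\,(\pi_0(c)-r)\le0$, and so
\begin{equation}\label{eq:lower}
1\le p\,\mu_c(S_0)\le p\,\mu_c(S).
\end{equation}
Now let $c=\theta\cdot g$, and let $C$ be the constant given by (c) for the one-row matrix
$A=-\theta^\top$. Then $C\mu_c(S)\ge1$ whenever $\mu_c(S)>0$. Hence $\eta(c)>0$.

\emph{The best constant.} Inequality \eqref{eq:lower} gives $C^*(c)\ge1/\eta(c)$. For the
reverse inequality, assume $\eta(c)>0$. Fix a population, a surplus with $0\le\Phi\le1$,
and a feasible level $r$. Claims~\ref{cl:sharp} and~\ref{cl:dual}, applied with $h=-c$,
give $\valP=\valD$.

Let $p>1/\eta(c)$. Then $c$ is $2p$-sharp by Claim~\ref{cl:sharp}. So each $\pi\in\Pi$
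admits a maximizer $\pi^*$ of the integral of $c$ with
\[
\pi(\Phi)-\pi^*(\Phi)\le\tfrac12\|\pi-\pi^*\|\le p\,[\pi^*(c)-\pi(c)].
\]
The supremum in $F(p)=\sup_\pi[\pi(\Phi)+p(\pi(c)-r)]$ may therefore be restricted to such
maximizers, and they satisfy $\pi(c)\ge r$. It follows that the continuous function $F$ is
nondecreasing on $[1/\eta(c),\infty)$. It thus has a minimizer in $[0,1/\eta(c)]$.
\qed

\begin{remark}
When $\eta(c)=0$, unbounded multipliers turn into nonexistence once separate local markets
share a constraint. Choose minimal cycles $S_j$, $j\ge1$, with $\mu_c(S_j)\to0$, and let
$r_j$ be the levels constructed above. Run the corresponding finite markets side by side,
with weights $2^{-j}$ and no matches across markets, under the single constraint
$\sum_j2^{-j}(\pi_j(c)-r_j)\ge0$. This problem is feasible and has value $0$. Taking the
uniform measure on $S_j$ in market $j$ and maximizers elsewhere shows that a multiplier
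$p$ would satisfy $p\,\mu_c(S_j)\ge1$ for every $j$, which is impossible.
\end{remark}

\subsection{Proof of Theorem \ref{thm:fixed}}\label{sec:s4}

Give $\Omega$ the metric $\varrho$ equal to the maximum of the metrics on $T$ and $Y$ and
the discrete metric on $X$. Clearly (c) implies (a).

\emph{(b) implies (c).} Fix $\theta$, put $c=\theta\cdot g$, and let $Z$ be the contact set
in (b). It is open and closed. By compactness, there is $\varepsilon>0$ such that
$u+v-c\ge\varepsilon$ off $Z$, and $Z$ is at positive distance from its complement. The
section $\{(t,x):(t,y,x)\in Z\}$ is therefore locally constant in $y$, so only finitely
many sections occur. Lemma~\ref{lem:min} gives $\eta(\1_Z)>0$. By Claim~\ref{cl:sharp},
$\1_Z$ is $\kappa$-sharp for some $\kappa$.

Some matching is concentrated on $Z$. Hence each $\pi\in\Pi$ admits $\pi^*\in\Pi$ with
$\pi^*(Z)=1$ and $\|\pi-\pi^*\|\le\kappa\,\pi(\Omega\setminus Z)$. This $\pi^*$ maximizes
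the integral of $c$, and
\[
\pi^*(c)-\pi(c)=\pi(u+v-c)\ge\varepsilon\,\pi(\Omega\setminus Z).
\]
So $c$ is $(\kappa/\varepsilon)$-sharp. Since $\theta$ was arbitrary, Claim~\ref{cl:dual}
gives (c).

\emph{(a) implies (b).} Fix $c=\theta\cdot g$ and let $r:=\max_\Pi\pi(c)$. Let $Z$ be the
closure of the union of the supports of all maximizers. By compactness and full support,
$Z$ projects onto $T$ and onto $Y$. By (F1) and \eqref{eq:conj}, the unconstrained problem
for $c$ has continuous optimal potentials, and their contact set contains $Z$. This proves
(b) for $\theta$ if $Z=\Omega$, so assume $Z\ne\Omega$.

Choose a continuous, strictly increasing function $\varpi$ with $\varpi(0)=0$ and
$|c(\omega)-c(\omega')|\le\varpi(\varrho(\omega,\omega'))$. Apply (a) to the constraint
$\pi(c)\ge r$ and the continuous surplus
\[
\Phi(\omega):=\sqrt{\varpi(\dist(\omega,Z))}.
\]
Every feasible matching is concentrated on $Z$, so $\valP=0$. By (a) and \eqref{eq:conj},
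there are continuous $u,v$ and $p\ge0$ such that
\[
\psi:=u+v-pc\ge\Phi,\qquad\tau(u)+\nu(v)=pr .
\]
The nonnegative continuous function $\psi$ has integral zero under every maximizer, so it
vanishes on $Z$. Because $Z$ projects onto both type spaces,
\[
u(t)=\max_{y,x}\,[pc(t,y,x)-v(y)],\qquad v(y)=\max_{t,x}\,[pc(t,y,x)-u(t)].
\]
Thus $u$ and $v$ have modulus of continuity $p\varpi$, and $\psi$ has modulus $3p\varpi$.
Comparing $\omega$ with a nearest point of $Z$, we obtain
\[
\Phi(\omega)\le\psi(\omega)\le3p\,\varpi(\dist(\omega,Z))=3p\,\Phi(\omega)^2 .
\]
Off $Z$ we have $\Phi>0$, so $p>0$ and $\Phi\ge1/(3p)$ there. Hence
$Z=\{\Phi<1/(3p)\}$ is open. It is the contact set of $(u/p,v/p)$ and carries every
maximizer, which proves (b).
\qed

\end{document}
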